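\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Highest Melting Temperature of Orthogonal Spin Models with Large Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parisi and Potters found that the mean-field equations of an orthogonal Ising model can have a crystalline solution, which disappears at $T_0\simeq0.400$. We prove that this temperature limits the persistence of magnetization for every symmetric orthogonal interaction matrix with small entries, random or not, including the sine model and the fully frustrated hypercube. For $T>T_0$, and from any initial configuration, Glauber dynamics brings the expected local magnetizations (in mean square) and the expected energy density within any fixed distance of their paramagnetic values, except on a set of times whose total length is bounded independently of the size. The constant is optimal: for every $T<T_0$ we construct matrices of the same class with a configuration that stays magnetized for an exponentially long time. The proof replaces the mean-field equations by inequalities that hold without disorder.
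\end{abstract}

\newpage
This paper determines the highest temperature at which an Ising model with an orthogonal interaction matrix and large connectivity can keep a magnetization for a long time.

These models were proposed as glasses without disorder \cite{MPR}. Parisi and Potters \cite{PP} obtained their mean-field ({\sc tap}) equations by resumming the high-temperature series. When the matrix has an eigenvector with components $\pm1$ and eigenvalue $1$, the equations have a crystalline solution up to $T_0\simeq0.400$. Such an eigenvector exists in the sine model for special sizes \cite{MPR}, and in the fully frustrated hypercube exactly when the dimension is a power of four \cite{LWANG}. This is the highest temperature in the phase diagram of \cite{PP}, three times that of the dynamical transition.

The number comes from one solution of a non-rigorous equation, and another matrix or another state might do better. Indeed the equation gives every site the same Onsager reaction. For a non-random matrix $J$, and a state adapted to it, this can fail, as block-diagonal matrices already show. Moreover, if $D$ is the diagonal matrix of local susceptibilities, then $JDJ$ can have off-diagonal entries of order one, which act as strong effective couplings. We show that these effects never raise the threshold:
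\begin{itemize}
\item Above $T_0$, for every symmetric orthogonal matrix with small entries and every initial configuration, the expected magnetization is appreciable only for a bounded total time.
\item Below $T_0$, some matrices of this class remain magnetized for an exponentially long time.
\end{itemize}

Earlier theorems for arbitrary initial conditions and non-random couplings need much higher temperatures. The spectral condition of \cite{BB,EKZ} gives fast relaxation when the spectrum of $\beta J$ has width less than one, which here means $T>2$. Recent arguments of this family, developed for the Sherrington--Kirkpatrick ({\sc sk}) model, reach $\beta\|J\|=1$ \cite{SWANG} and slightly beyond \cite{BLO}. That value would be $T=1$ here, while we reach $\beta\|J\|\simeq2.5$. A spectral gap in the whole high-temperature phase of {\sc sk} was proved in \cite{OAI}, for Gaussian disorder, through the stability of approximate {\sc tap} solutions (see the account in \cite{DHMR}). For the sine model the replica symmetric free energy was established for $T>2$ in \cite{FMWW}. The universality theorems of \cite{DLS,GJKP} cover deterministic matrices, but not initial conditions chosen with knowledge of the matrix. Our conclusion concerns macroscopic quantities and is weaker than rapid mixing, but it holds up to the optimal temperature.

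Several ideas are borrowed. The use of measures with small entropy production follows \cite{LMRRW}. We smooth the spins as in \cite{BB}, and we obtain a Poincar\'e inequality at finite times by the Bakry--\'Emery method \cite{BGL}. Stein's method was applied to local fields in \cite{CHA}, and site-dependent reactions appear in \cite{OW}. Our recursion is modelled on the iterative solution of {\sc tap} equations \cite{BOL}, in the form of \cite{MAPING,RSF}. The new ingredients are an inequality for the total reaction which needs no disorder, and a sharp two-variable inequality which reduces all inhomogeneous states to the crystal.

Section 1 defines the model and states the theorems. Section 2 collects the properties of slowly evolving states, and Section 3 derives the mean-field inequalities. In Section 4 we prove melting above $T_0$, and in Section 5 we build the example below $T_0$. The appendix contains the elementary estimates.

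\section{The Model}

\subsection{Couplings and Dynamics}
Let $J$ be an $N\times N$ symmetric matrix with $J^2=1$, and put
\begin{equation}
H(\sigma)=-\tfrac12\sum_{ij}J_{ij}\sigma_i\sigma_j\quad(\sigma_i=\pm1),\qquad \iota=\max_{ij}|J_{ij}|.
\end{equation}
Large connectivity means that $\iota$ is small; note that $N\ge\iota^{-2}$. One has $\iota=O(N^{-1/2})$ in the sine model, $\iota=d^{-1/2}$ on the fully frustrated $d$-cube, and $\iota\to0$ in probability in the random orthogonal model.

The Gibbs measure at temperature $T=1/\beta$ is $\mu\propto e^{-\beta H}$. In Glauber dynamics each spin is resampled at rate one from its conditional law under $\mu$. We write $\nu_t$ for the law at time $t$.

The function which governs the high-temperature series in \cite{PP} can be written
\begin{equation}\label{G}
G(\theta)=\max_{|x|<1}\left\{\tfrac12\theta x+\tfrac14\log(1-x^2)\right\}.
\end{equation}
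Thus $x=2G'(\theta)$ solves $x/(1-x^2)=\theta$, and $G''\le\frac12$. We set $r=2G'(\beta)$, so that $r^2+Tr=1$. The paramagnetic energy density is $-r/2$. We measure the distance of a law $\nu$ from the paramagnet by
\begin{equation}
\Delta(\nu)=\Bigl(\frac1N\sum_i(\E_\nu\sigma_i)^2\Bigr)^{1/2}+\Bigl|\frac{\E_\nu H}{N}+\frac r2\Bigr| .
\end{equation}

\subsection{Crystal Solution}
For $y\ge0$ let $m=\tanh y$, $\chi=1-m^2$ and $x=2G'(\beta\chi)$, that is,
\begin{equation}\label{chix}
\chi=\frac{Tx}{1-x^2}.
\end{equation}
As $y$ increases from $0$ to $\infty$, $x$ decreases from $r$ to $0$. The equation of \cite{PP} for a crystal of magnetization $m$ is $Ty=(1-x)m$. For $y>0$ it reads $\eta_T(x)=1$, where
\begin{equation}\label{eta}
\eta_T(x)=\frac{Ty}{(1-x)m}=\frac{1+x}{x}\,\frac{2y}{\sinh2y}
=\int_0^1\frac{T\,dt}{(1-x)(1-t^2)+t^2Tx/(1+x)} .
\end{equation}
The last form follows from $y/m=\int_0^1(1-t^2m^2)^{-1}dt$, and it defines $\eta_T$ on all of $(0,1)$.

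The function $\eta_T$ diverges as $x\to0$ and exceeds $2$ for $x\ge r$. It increases strictly with $T$, while $\eta_T/T$ decreases, so its infimum is continuous in $T$. This infimum is less than $1$ for small $T$ and greater than $1$ for $T>1$. Hence there is a unique $T_0$, and a point $x_0$, such that
\begin{equation}
\min_x\eta_{T_0}(x)=\eta_{T_0}(x_0)=1 .
\end{equation}
The crystal solution exists exactly for $T\le T_0$. Eliminating $x$ gives
\begin{equation}
T_0=\max_{y>0}\ \frac{\tanh y}{y}\ \frac{\sinh2y-4y}{\sinh2y-2y}\simeq0.400 .
\end{equation}
The numerical value is not used in the proofs. We only need the bound $x_0<0.3$, which is proved in the appendix.

\subsection{Results}
\begin{theorem}\label{melt}
Let $T>T_0$ and $\delta>0$. There are $\iota_0>0$ and $t_0<\infty$, depending only on $T$ and $\delta$, with the following property. For every symmetric orthogonal $J$ with $\iota\le\iota_0$ and every initial configuration, the set $\{t\ge0:\Delta(\nu_t)>\delta\}$ has Lebesgue measure at most $t_0$.
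\end{theorem}

\begin{theorem}\label{trap}
Let $0<T<T_0$. There is $\delta>0$ and, for all large odd $N$, a symmetric orthogonal $J$ and an initial configuration such that $\iota\to0$ as $N\to\infty$ and
\[
\frac1N\sum_i\E_{\nu_t}\sigma_i\ge\delta\qquad\mbox{for all }0\le t\le e^{\delta N}.
\]
\end{theorem}

The condition on $\iota$ cannot be dropped from Theorem \ref{melt}. The orthogonal matrix $J_{ij}=2/N-\delta_{ij}$ gives a Curie--Weiss ferromagnet with critical temperature $2$.

Two questions are left open. We do not bound the mixing time in total variation, or show that the exceptional times all come early. Also, the crystals of the sine model and of the hypercube melt above $T_0$ by Theorem \ref{melt}, but we do not prove that they survive at every $T<T_0$. The matrices of Theorem \ref{trap} are random ones with a planted crystal.

\section{Slowly Evolving States}

In this section and the next, $T>0$ and a parameter $c\in(0,1)$ are arbitrary and fixed. Constants $C$ do not depend on $N$ or $J$. We often use Schur's test: a matrix whose absolute row and column sums are at most $C$ has operator norm at most $C$.

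\subsection{Entropy Production}
Let $D(\cdot\|\cdot)$ denote relative entropy, let $\sigma_{-j}$ denote the spins other than $\sigma_j$, and put
\begin{equation}
\cI(\nu)=\sum_j\E_\nu D\bigl(\nu(\sigma_j|\sigma_{-j})\,\big\|\,\mu(\sigma_j|\sigma_{-j})\bigr).
\end{equation}
With $f=d\nu_t/d\mu$ one has $-\frac{d}{dt}D(\nu_t\|\mu)=\sum_j\E_\mu\Cov_\mu(f,\log f\,|\,\sigma_{-j})$. By Jensen's inequality this is at least $\cI(\nu_t)$. Since $|H|\le N/2$,
\begin{equation}\label{budget}
\int_0^\infty\cI(\nu_t)\,dt\le(\beta+\log2)N .
\end{equation}

\subsection{Continuous Variables}
Put
\begin{equation}
\lambda=\frac\beta c,\qquad M=\lambda+\beta J,\qquad a=\frac1{\lambda(1-c^2)},\qquad b=ca .
\end{equation}
The matrix $M$ is positive, and orthogonality gives $M^{-1}=a-bJ$. For $\sigma$ with law $\nu$, define
\begin{equation}
\phi=M\sigma+\zeta ,
\end{equation}
where $\zeta$ is an independent centred Gaussian vector with covariance $M$. Scalar functions act on vectors site by site, and $|\cdot|$ is the Euclidean norm.

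\begin{lemma}\label{post}
For every $\nu$, $\ \E\bigl|\E[\sigma|\phi]-\tanh\phi\bigr|^2\le2\cI(\nu)$.
\end{lemma}
\begin{proof}
Under $\mu$, the law of $\sigma$ given $\phi$ is the product measure with mean $\tanh\phi$. Relative entropy with respect to a product measure is at least the sum over the marginals, and at most the sum over the one-site conditional laws. With Pinsker's inequality this gives
\[
\tfrac12\E\bigl|\E[\sigma|\phi]-\tanh\phi\bigr|^2\le\sum_j\E D\bigl(\nu(\sigma_j|\sigma_{-j},\phi)\,\big\|\,\mu(\sigma_j|\sigma_{-j},\phi)\bigr).
\]
The law of $\phi$ given $\sigma$ is the same under $\nu$ and $\mu$. By the chain rule for relative entropy, the right side is therefore at most $\cI(\nu)$.
\end{proof}

\begin{lemma}\label{poinc}
If $\nu=\nu_t$ for a fixed initial configuration, then $\Var f(\phi)\le Ce^{Ct}\,\E|\nabla f(\phi)|^2$ for all smooth Lipschitz $f$, where $C$ depends only on $T$ and $c$.
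\end{lemma}
\begin{proof}
For a function of the spins, let $\partial_jf$ be half the difference of its values at $\sigma_j=1$ and $\sigma_j=-1$. Put $\theta_i=\tanh(\beta\sum_{j\ne i}J_{ij}\sigma_j)$. The flip rates are $k_i=(1-\sigma_i\theta_i)/2$, and the generator is $Lf=\sum_i(\theta_i-\sigma_i)\partial_if$. The discrete product rule gives
\[
\partial_jLf=L\partial_jf-\partial_jf+\sum_i\partial_j\theta_i\,(\partial_if-2\sigma_j\partial_i\partial_jf),
\qquad Lf^2-2fLf=4\sum_ik_i(\partial_if)^2 .
\]
Completing the square in $\partial_i\partial_jf$, we find
\[
L|\partial f|^2-2\,\partial f\cdot\partial Lf\ge-2\sum_{ij}\partial_j\theta_i\,\partial_if\,\partial_jf-\sum_j(\partial_jf)^2\sum_i\frac{(\partial_j\theta_i)^2}{k_i}.
\]
Here $\partial_i\theta_i=0$. For $j\ne i$ we have $\partial_j\theta_i=\beta J_{ij}(1-\theta_i^2)+O(J_{ij}^2)$, so this matrix has bounded operator norm. Also $|\partial_j\theta_i|\le C|J_{ij}|(1-\theta_i^2)\le4C|J_{ij}|k_i$. The right side is thus at least $-C|\partial f|^2$.

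It follows that $e^{Cs}e^{sL}|\partial e^{(t-s)L}f|^2$ increases with $s$. Hence, evaluating at the initial configuration,
\begin{equation}\label{pdisc}
\Var_{\nu_t}f\le4\int_0^te^{sL}|\partial e^{(t-s)L}f|^2\,ds\le4te^{Ct}\,\E_{\nu_t}|\partial f|^2 .
\end{equation}

Now let $f$ be a function of $\phi$, and put $\bar f=\E[f|\sigma]$. Flipping $\sigma_j$ multiplies the conditional density of $\phi$ by $\ell_j=\exp(-2\sigma_j\zeta_j-2M_{jj})$. So it changes $\bar f$ by $\Cov(f,\ell_j|\sigma)$. The conditional covariance matrix of the $\ell_j$ has entries $e^{4\sigma_i\sigma_jM_{ij}}-1=4\sigma_i\sigma_jM_{ij}+O(M_{ij}^2)$, so its operator norm is bounded. Therefore $|\partial\bar f|^2\le C\Var(f|\sigma)$. The lemma follows from $\Var f=\E\Var(f|\sigma)+\Var\bar f$, from (\ref{pdisc}), and from the Gaussian Poincar\'e inequality for $\zeta$.
\end{proof}

We call a sequence of pairs $(J,\nu)$ {\em slow} if
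\begin{equation}\label{slow}
\iota\to0,\qquad\cI(\nu)=o(N),\qquad\Var f(\phi)\le\log(1/\iota)\,\E|\nabla f(\phi)|^2
\end{equation}
for all smooth Lipschitz $f$. Until the end of Section 4.1 we work along a slow sequence.

\subsection{Self-Averaging}
An object is {\em deterministic} if it does not depend on $\phi$; it may depend on $J$ and $\nu$. {\em Bounded} means uniformly in $\phi$ and along the sequence, and for a matrix it refers to the operator norm. We identify vectors with diagonal matrices, and $\diag A$ is the diagonal of $A$. Put
\[
\tau(A)=N^{-1}\E\Tr A,\qquad\|A\|=\tau(AA\T)^{1/2}.
\]
Thus for a vector $\tau(F)=N^{-1}\sum_i\E F_i$. We write $A\approx B$ if $\|A-B\|\to0$.

A {\em field} is a smooth map $F:\mathbb R^N\to\mathbb R^N$ for which $\|F\|$ and the Jacobian matrix $\nabla F=(\partial F_i/\partial\phi_j)$ are bounded. A {\em multiplier} is a field with bounded entries, viewed as a diagonal matrix. It is {\em centred} if every entry has mean zero. A {\em chain} is a product
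\begin{equation}\label{chain}
B_0W_1B_1\cdots W_nB_n,\qquad n\ge1,
\end{equation}
in which the $W_k$ are centred multipliers, the $B_k$ are bounded and deterministic, and $B_0,\dots,B_{n-1}$ have entries $O(\iota)$. The last factor $B_n$ may have large entries. A matrix is {\em regular} if it is a bounded deterministic matrix plus finitely many chains. The number and the lengths of the chains are fixed along the sequence.

The next lemma does the work usually done by the average over disorder.

\begin{lemma}\label{free}
If $A$ is a chain, then $\diag A\approx0$. If $A$ and $A'$ are regular, then $\diag(AA'^{\mathsf T})\approx\E\diag(AA'^{\mathsf T})$.
\end{lemma}
\begin{proof}
Call a bounded random matrix {\em thin} if $\E\sum_{ij}A_{ij}^4=O(N\iota^\vartheta)$ for some $\vartheta>0$. A thin matrix has $\diag A\approx0$, with a rate which is a power of $\iota$. Write $A^{\circ p}$ for the entrywise power and $|A|_2$ for the Hilbert--Schmidt norm. If $A$ is bounded and $p\ge2$, then $A^{\circ p}$ is bounded, by Schur's test.

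Consider first any product $A$ of multipliers and bounded deterministic matrices. For its $k$th multiplier write $A=P_kW_kQ_k$, and suppose that for every $k$ one of $P_k,Q_k$ is thin. The Jacobian of $W_k$ is bounded, so $|\nabla A_{ij}|^2\le C\sum_k(P_k^{\circ2}Q_k^{\circ2})_{ij}$. By (\ref{slow}),
\begin{equation}\label{cube}
\sum_{ij}\Var(A_{ij}^3)\le C\log(1/\iota)\sum_k\E\,|A^{\circ4}|_2\,|P_k^{\circ2}Q_k^{\circ2}|_2=O(N\iota^\vartheta)
\end{equation}
for some $\vartheta>0$. In the last step we used $|A^{\circ4}|_2\le C\sqrt N$, together with the Hilbert--Schmidt norm of the factor coming from the thin matrix and the operator norm of the other.

We now show by induction on $n$ that the chain $A$ in (\ref{chain}) is thin. Each $P_k$ is either $B_0$ or a shorter chain, so it is thin and (\ref{cube}) applies. Let $\Lambda=\E A^{\circ3}$, a bounded deterministic matrix. By (\ref{cube}) and Cauchy--Schwarz,
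\[
\E\sum_{ij}A_{ij}^4=\E\Tr(\Lambda\T A)+O(N\iota^{\vartheta/2}).
\]
Moreover $\Tr(\Lambda\T A)=\Tr(W_nZ)$, where
\[
Z=(B_n\Lambda\T B_0)W_1B_1\cdots W_{n-1}B_{n-1}.
\]
If $n=1$, then $Z$ is deterministic, and the expectation vanishes because $W_1$ is centred. If $n\ge2$, then $Z\T$ is a shorter chain, hence thin, and $|\Tr(W_nZ)|\le CN^{3/4}(\sum_iZ_{ii}^4)^{1/4}$. In both cases $A$ is thin.

For the second assertion, expand $AA'^{\mathsf T}$. In each term, every multiplier has a thin product on its left or on its right. So (\ref{cube}) applies to that term, and the cubes of its diagonal entries concentrate. The cube root is H\"older continuous, so the entries concentrate as well.
\end{proof}

\section{Mean-Field Inequalities}

\subsection{Integration by Parts}
A {\em test field} is a smooth $F$ such that $\|F\|$ and $\|\nabla F\|$ are bounded, and $F$ and $\nabla F$ grow at most polynomially for each $N$. Fields are test fields. The class is preserved by multipliers and by bounded deterministic matrices. For a vector $X$ and a bounded matrix $K$ we write $X\sim K$ if
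\begin{equation}
\tau(XF)=\tau(K\nabla F\T)+o(1)\qquad\mbox{for every test field }F .
\end{equation}
This relation is linear. It is unchanged if $X$ or $K$ is modified by a term $\approx0$. Let $B$ be bounded and deterministic, and let $W$ be a multiplier. Testing against $B\T F$ and $WF$ shows that $X\sim K$ implies
\begin{equation}\label{rules}
BX\sim BK,\qquad WX-\diag(K\nabla W\T)\sim WK .
\end{equation}

Put $h=bJ\phi$. Gaussian integration by parts gives $M^{-1}\phi-\sigma=M^{-1}\zeta\sim1$. By Lemma \ref{post},
\begin{equation}\label{score}
a\phi-h-\tanh\phi\sim1 .
\end{equation}

We shall split off from each $h_i$ a part $g_i$ which behaves as a Gaussian variable of variance $v_i$. A {\em reaction triple} $(g,K,v)$ consists of a field $g$, a matrix $K$, and a deterministic vector $v\ge0$ with bounded entries. We require that $K$ and $\nabla g$ be regular, that $g\sim K$, and that
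\begin{equation}\label{triple}
\diag K\approx0,\qquad\diag(K\nabla g\T)\approx\diag(K\nabla h\T)\approx-\diag\nabla g\approx v .
\end{equation}
The triple is {\em proper} if $a-v_i$ is bounded below by a positive constant. For example, $(0,0,0)$ is proper. Multiplying $g$, $K$ and $v$ on the left by the indicator of a deterministic set of sites gives another reaction triple.

\subsection{Single-Site Identities}
Given a reaction triple, put
\[
z=h-g-v\phi,\qquad\xi=(a-v)\phi-z-\tanh\phi .
\]
Adding $g\sim K$ to (\ref{score}) gives $\xi\sim1+K$. From (\ref{triple}) and $\diag J\approx0$ we get $\diag\nabla z\approx\diag(K\nabla z\T)\approx0$.

Let $F_i=f_i(\phi_i,z_i,g_i)$, where the smooth deterministic functions $f_i$ have bounded first derivatives and bounded values at the origin. The chain rule yields
\begin{equation}\label{deriv}
\diag\bigl((1+K)\nabla F\T\bigr)\approx\partial_\phi f,\qquad\diag(K\nabla F\T)\approx v\,\partial_gf .
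\end{equation}
For deterministic vectors, write $p\doteq p'$ if $N^{-1}\sum_i|p_i-p'_i|\to0$. We may multiply the $f_i$ by arbitrary deterministic signs, so
\begin{equation}\label{ibp}
\E\,\xi f\doteq\E\,\partial_\phi f,\qquad\E\,gf\doteq v\,\E\,\partial_gf .
\end{equation}
In particular,
\begin{equation}\label{pos}
0\le\E\xi^2\doteq a-v-\E\sech^2\phi .
\end{equation}

Suppose now that the triple is proper. Define, site by site,
\begin{equation}
U=\frac1{a-v}=\lambda+\beta R,\qquad Y=Uz,\qquad\chi=\E\sech^2Y,\qquad\gamma=U+U^2\chi .
\end{equation}
Here $Y_i$ plays the role of the cavity field and $R_i$ that of the Onsager reaction. The entries of $U$ and $\gamma$ are bounded above and away from zero, and $v\ge0$ means $R\ge-c$. We have
\begin{equation}\label{phi}
\phi=Y+U\xi+U\tanh\phi .
\end{equation}
Introduce
\[
X=\phi-Y-U\tanh Y,\qquad
\omega=U+\frac{U^2}{2\cosh\phi\cosh Y}\int_{-1}^1e^{U(1-t^2)/2-t(\phi-Y)}\,dt .
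\]
Since $e^{|\phi-Y|}\le4\cosh\phi\cosh Y$, the function $\omega$ and its first derivatives are bounded. So $\omega$ is a multiplier. The product of the integrand with $\phi-Y+Ut$ is a total derivative in $t$, and its integral is $2\sinh(\phi-Y)$. This gives
\[
\omega\xi-\partial_\phi\omega=U\xi+U(\tanh\phi-\tanh Y)=X .
\]
By (\ref{rules}) and (\ref{deriv}),
\begin{equation}\label{X}
X\sim\omega(1+K),\qquad\E\,Xf\doteq\E\,\omega\,\partial_\phi f .
\end{equation}

Thus $X$, $\xi$ and $\tanh\phi-\tanh Y=X/U-\xi$ are all orthogonal to $1$, $Y$ and $\tanh Y$, in the sense of $\doteq$. Multiply (\ref{phi}) by $\tanh\phi$, then by $\phi$, and use (\ref{ibp}). We obtain
\begin{equation}\label{mom}
\E\,\phi\tanh\phi\doteq\E\,Y\tanh Y+U,\qquad
\E\phi^2\doteq\E Y^2+2U\,\E\,Y\tanh Y+U^2+U .
\end{equation}
It follows that $\E X^2\doteq\E\phi^2-\E(Y+U\tanh Y)^2\doteq\gamma$. Together with (\ref{ibp}) and (\ref{X}), this gives
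\begin{equation}\label{var}
\E\omega\doteq\E X^2\doteq\gamma,\qquad\E Xg\doteq0,\qquad\E g^2\doteq v .
\end{equation}

We can now express the physical quantities through $Y$ and $R$. By Lemma \ref{post}, $\sigma$ may be replaced by $\tanh\phi$ when it is paired with a field. Pair it with the constant field $\E\sigma$, and then with $\phi$, for which $\tau(\sigma\phi)=\lambda-2\beta\,\E H/N$. We find
\begin{equation}\label{phys}
\|\E\sigma\|^2\le\frac1N\sum_i\E|Y_i|+o(1),\qquad-\frac{2\,\E H}N=\tau(TY\tanh Y+R)+o(1).
\end{equation}
Finally $\phi-\lambda\sigma=\beta J\sigma+\zeta$, so orthogonality gives $\|\phi-\lambda\sigma\|^2=\beta^2+\lambda+o(1)$. Expanding the square and inserting (\ref{mom}) yields the sum rule
\begin{equation}\label{sum}
\tau\bigl(T^2Y^2+2TRY\tanh Y+R^2+TR-1\bigr)=o(1).
\end{equation}

\subsection{Growth of the Reaction}
The fluctuation $X_i$ of one site feeds the fields of the others. We cannot compute the effect site by site, but orthogonality controls its sum.

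\begin{lemma}\label{step}
Let $(g,K,v)$ be a proper triple, and put $\rho=b/(v+1/\gamma)$. For every $\epsilon>0$ there is a proper triple $(g^+,K^+,v^+)$ with
\[
\tau(v^+)\ge b\,\tau(\rho)-\epsilon-o(1).
\]
\end{lemma}
\begin{proof}
Let $P=X/\gamma-g$, and introduce the centred multipliers
\[
W=\frac{\omega-\E\omega}{\gamma},\qquad W'=\frac{U^2(\sech^2Y-\chi)}{\gamma}.
\]
The vectors $\E\omega$ and $\gamma$ have bounded entries, so (\ref{var}) gives $\E\omega\approx\gamma$. By (\ref{X}) and by direct differentiation,
\[
P\sim1+W(1+K),\qquad\nabla P=v+1/\gamma-bJ-W'\nabla z .
\]
Note that $\nabla z=bJ-\nabla g-v$ is regular. The field $g'=J\rho P$ therefore satisfies $g'\sim K'$, where
\[
K'=J\rho+J\rho W(1+K),\qquad\nabla g'=bJ-bJ\rho J-J\rho W'\nabla z .
\]
In each formula the last term is a sum of chains, so both matrices are regular. Put
\[
s=b\diag(J\rho J),\qquad u=\E\diag(K'\nabla g'^{\mathsf T}).
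\]
Lemma \ref{free} gives
\[
\diag K'\approx0,\qquad\diag(K'\nabla h\T)\approx-\diag\nabla g'\approx s,\qquad\diag(K'\nabla g'^{\mathsf T})\approx u .
\]
In particular $\E g'^2\doteq u$ and $\E g'h\doteq s$. By the orthogonality of $J$ and by (\ref{var}),
\begin{equation}\label{trace}
\tau(s)=b\,\tau(\rho),\qquad
\tau(u)=\|\rho P\|^2+o(1)=\tau\bigl(\rho^2(v+1/\gamma)\bigr)+o(1)=b\,\tau(\rho)+o(1).
\end{equation}

Fix $\epsilon'>0$, and let $d$ be the indicator of the sites with $u_i<\epsilon'$. Put $\alpha_i=0$ on these sites and $\alpha_i=s_i/u_i$ on the others. With $v'=\alpha s$, the triple $(\alpha g',\alpha K',v')$ is a reaction triple. We have $\tau(du)=\|dg'\|^2+o(1)$, and hence
\[
\tau(du)\ge-o(1),\qquad\tau(ds)\le\|dg'\|\,\|h\|+o(1)\le C\sqrt{\epsilon'}+o(1).
\]
Since $s^2/u\ge2s-u$ for $u>0$, Eq.\ (\ref{trace}) gives
\[
\tau(v')\ge\tau\bigl((1-d)(2s-u)\bigr)\ge b\,\tau(\rho)-2C\sqrt{\epsilon'}-o(1).
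\]

To make the triple proper, multiply it by $1-d'$, where $d'$ is the indicator of $v'_i>a-\epsilon'$. Eq.\ (\ref{pos}) holds for every reaction triple, and it implies
\[
\tau(d'v')\le a\,\tau(d')+o(1),\qquad\tau(d'\sech^2\phi)\le\epsilon'+o(1).
\]
For every $l>0$ we have $1\le\cosh^2l\,\sech^2\phi_i+\phi_i^2/l^2$. Thus $\tau(d')\le\epsilon'\cosh^2l+C/l^2+o(1)$. Choosing $l$ large and then $\epsilon'$ small makes the total loss less than $\epsilon$.
\end{proof}

The lemma takes a simpler form in the variable $R$. From $U=\lambda(1+cR)$ and $1/\gamma=1/U-1/(U+1/\chi)$ one finds
\begin{equation}\label{moeb}
\frac vb=c+(1-c^2)\frac{R}{1+cR},\qquad\rho=c+\frac{1-c^2}{T/\chi+R+c}.
\end{equation}
The equality $v=b\rho$ would read $R=1/(T/\chi+R)$, whose positive root is $2G'(\beta\chi)$. This is the reaction term of \cite{PP}. For a general matrix we obtain only an inequality, and only on average over the sites.

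\section{Melting above $T_0$}

\subsection{Slow States Are Paramagnetic}
The following inequality combines the sum rule with Lemma \ref{step}. It is the only step which uses $T>T_0$, and it dictates the choice of $c$. The proof is in the appendix.

\begin{lemma}\label{two}
For $T>T_0$ there is $c\in(0,1)$ such that, with $\kappa=(1+cr)^2/r$, the function
\begin{equation}\label{Gamma}
\Gamma(y,R)=T^2y^2+2TRy\tanh y+R^2+TR-1+\kappa\Bigl[\frac1{T\cosh^2y+R+c}-\frac R{1+cR}\Bigr]
\end{equation}
is positive on $\mathbb R\times[-c,\infty)$, except at $(0,r)$, where it vanishes.
\end{lemma}

Fix this $c$. We claim that $\Delta(\nu)\to0$ along every slow sequence.

Consider a proper triple. Since $R+c\ge0$, the function $\chi\mapsto1/(T/\chi+R+c)$ is concave. Jensen's inequality, (\ref{sum}) and (\ref{moeb}) then give
\begin{equation}\label{Gbound}
\tau\bigl(\Gamma(Y,R)\bigr)\le\frac{\kappa}{b(1-c^2)}\bigl[b\,\tau(\rho)-\tau(v)\bigr]+o(1).
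\end{equation}
The function $\Gamma$ is continuous and grows quadratically at infinity. By Lemma \ref{two}, for every $\delta>0$ there is $C_\delta$ such that $|y|+|R-r|\le\delta+C_\delta\Gamma(y,R)$. Combining this with (\ref{phys}), (\ref{Gbound}) and $\Delta\le2$, we get
\begin{equation}\label{Dbound}
\Delta(\nu)^2\le C\delta+C'_\delta\bigl[b\,\tau(\rho)-\tau(v)\bigr]+o(1).
\end{equation}
The positive constants $C$ and $C'_\delta$ do not depend on the triple.

Start from $(0,0,0)$ and apply Lemma \ref{step} $n$ times with $\epsilon=1/n$. The resulting triples satisfy
\[
\sum_{k=0}^{n-1}\bigl[b\,\tau(\rho^{(k)})-\tau(v^{(k)})\bigr]\le\tau(v^{(n)})+1+o(1)\le a+1+o(1).
\]
Averaging (\ref{Dbound}) over $k$ gives $\limsup\Delta(\nu)^2\le C\delta+C'_\delta(a+1)/n$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

\subsection{Proof of Theorem \ref{melt}}
We first show that there are $t_1$ and $\iota_0$ such that
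\begin{equation}\label{avg}
\frac1{t_1}\int_0^{t_1}\Delta(\nu_t)\,dt\le\frac\delta2
\end{equation}
for all $J$ with $\iota\le\iota_0$ and all initial configurations.

Suppose not. Then for every integer $n$ there is a counterexample with $t_1=n$ and with $\iota$ so small that $Ce^{Cn}\le\log(1/\iota)$, where $C$ is the constant of Lemma \ref{poinc}. Since $\Delta\le2$, the times $t\le n$ with $\Delta(\nu_t)>\delta/4$ have measure at least $\delta n/8$. By (\ref{budget}), one of them has $\cI(\nu_t)=O(N/n)$. These laws form a slow sequence with $\Delta>\delta/4$, which contradicts Section 4.1.

The function $\Delta$ is convex. By the Markov property, (\ref{avg}) therefore holds on every window $[t,t+t_1]$.

It remains to see that $\Delta$ changes only when entropy is produced. In the notation of Lemma \ref{poinc}, let $\beta_j=\theta_j-\E_{\nu_t}[\sigma_j|\sigma_{-j}]$. Pinsker's inequality gives $\sum_j\E\beta_j^2\le2\cI(\nu_t)$. Also $\frac d{dt}\E f=\sum_j\E\,\beta_j\partial_jf$, because $\partial_jf$ does not depend on $\sigma_j$. Apply this to each $\sigma_j$, and to $H$, for which $|\partial H|\le2\sqrt N$. We find that $\Delta(\nu_t)$ changes at rate at most $3\sqrt{2\cI(\nu_t)/N}$. Hence
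\[
\Delta(\nu_t)\le\frac\delta2+3\Bigl(\frac{2t_1}N\int_t^{t+t_1}\cI(\nu_s)\,ds\Bigr)^{1/2}.
\]
By (\ref{budget}) and Markov's inequality, the last term exceeds $\delta/2$ on a set of times of measure at most $t_0=72\,t_1^2(\beta+\log2)/\delta^2$. This proves the theorem.

\section{Planted Crystal}

We now prove Theorem \ref{trap}. Let $N=2n+1$. Let $J$ fix the vector ${\bf1}=(1,\dots,1)$, and let it act on the orthogonal complement as $ODO\T$. Here $D$ is diagonal with $n$ entries $1$ and $n$ entries $-1$, and $O$ is Haar distributed on $SO(2n)$.

We need two standard facts. First, if $f$ is $l$-Lipschitz on $SO(2n)$ for the Hilbert--Schmidt norm, then $\Pr(|f-\E f|>t)\le2e^{-c_1nt^2/l^2}$, with $c_1>0$ universal \cite{MEC}. Applied to the entries of $J$, which have mean $1/N$, this shows that $\iota\to0$ in probability.

Second, for $k\in\{1,2\}$ orthonormal vectors $e_p\perp\bf1$, the symmetric $k\times k$ matrix $A=(e_p\cdot Je_q)$ has density proportional to $\det(1-A^2)^{(n-k-1)/2}$ on $-1<A<1$. This is the matrix beta law \cite{MUI}. Laplace's method, Hadamard's inequality for $1\pm A$, and (\ref{G}) give
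\begin{equation}\label{sph}
\E\exp\Bigl(\frac N2\sum_p\theta_p\,e_p\cdot Je_p\Bigr)=\exp\Bigl(N\sum_pG(\theta_p)+o(N)\Bigr),
\end{equation}
uniformly for bounded $\theta_p$. This is the integration formula of \cite{MPR}.

Let $Z(m)$ be the sum of $e^{-\beta H}$ over the configurations of magnetization $m$, where $m$ is rounded to the nearest possible value. Put $\chi=1-m^2$, and let $S(m)$ be the entropy of one spin with mean $m$. Applying (\ref{sph}) in the direction of $\sigma-m\bf1$, we get
\[
\E Z(m)=e^{N\Phi(m)+o(N)},\qquad\Phi(m)=S(m)+\tfrac12\beta m^2+G(\beta\chi).
\]
In the notation of Section 1.2, $\Phi'(m)=\beta m(1-x)(1-\eta_T(x))$.

For $T<T_0$ we have $\eta_T(x_0)<1$. Let $x_1$ be the largest root of $\eta_T=1$ below $x_0$. The magnetizations corresponding to $x_0$ and $x_1$ at temperature $T$ satisfy
\begin{equation}
0<m_0<m_1,\qquad\Phi(m_0)<\Phi(m_1).
\end{equation}
At $x_1$ we also have $\beta^2\chi<1$. Indeed $x_1<0.3$, so (\ref{eta}) gives $\sinh(2y)/2y>13/3$, which forces $y>1.6$. Therefore
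\[
T\cosh y=(1-x_1)\frac{\sinh y}y>0.7\times1.48>1 .
\]

This bound lets us estimate the second moment of $Z(m_1)$. Take two configurations of magnetization $m_1$ with overlap $m_1^2+\chi q$, where $|q|\le1$. By (\ref{sph}) with $\theta_{1,2}=\beta\chi(1\pm q)$, their mean joint weight is the product of their mean weights times $e^{Nw+o(N)}$, where
\[
w=G(\beta\chi(1+q))+G(\beta\chi(1-q))-2G(\beta\chi)\le\tfrac12\beta^2\chi^2q^2 .
\]
The number of such pairs is at most $e^{N(2S(m_1)-I)+o(N)}$, where $I$ is the mutual information of two spins with mean $m_1$ and correlation coefficient $q$. Pinsker's inequality gives $I\ge\frac12\chi q^2\ge w$. Hence $\E Z(m_1)^2\le e^{o(N)}(\E Z(m_1))^2$.

By the Paley--Zygmund inequality, $Z(m_1)\ge\frac12\E Z(m_1)$ with probability $e^{-o(N)}$. The function $\log Z(m_1)$ is $CN$-Lipschitz in $O$. Concentration then shows that $Z(m_1)\ge e^{N\Phi(m_1)-o(N)}$ with probability tending to one. Markov's inequality bounds $Z(m_0)$ from above. We can therefore choose matrices with $\iota\to0$ and
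\[
Z(m_0)\le e^{-2\delta N}Z(m_1),
\]
for some fixed $0<\delta<m_0$.

Start the dynamics from $\mu$ conditioned on magnetization $m_1$. In the stationary process, the expected number of jumps into the slice of magnetization $m_0$ before time $t$ is at most $Nt$ times the Gibbs measure of that slice. So the conditioned process reaches the slice before time $e^{\delta N}$ with probability at most $Ne^{\delta N}Z(m_0)/Z(m_1)\le Ne^{-\delta N}$. The same bound holds for at least one initial configuration. The magnetization cannot fall below $m_0$ without visiting the slice, and Theorem \ref{trap} follows.

\appendix
\section*{Appendix}

\subsection*{The function $\eta$}
We first bound $x_0$. At $T=T_0$, take the logarithmic derivative of the second form of (\ref{eta}), using (\ref{chix}). The condition $\eta'(x_0)=0$ becomes
\[
\frac{1-x_0}{1+x_0^2}=\frac1{2m}\Bigl(m+\frac1m-\frac1y\Bigr).
\]
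Comparing power series in $m$ shows that $y\ge m/(1-m^2/3)$. The right side is thus at least $2/3$, and this implies $x_0<0.3$.

Next, let $Q$ be the denominator of the integrand in (\ref{eta}), and put $w=t^2T(1+x^2)/((1+x)^2Q)\ge0$. Differentiating twice in $x$, we find
\[
\frac Q2\Bigl(\frac1Q\Bigr)''=\frac{(1-w)^2}{(1-x)^2}+\frac w{(1+x)(1+x^2)}\ge(1-x)\bigl[(1-w)^2+w\bigr]\ge\tfrac34(1-x).
\]
Since $\eta_{T_0}\ge1$, it follows that $\eta_{T_0}''\ge\frac32(1-x)$. Integrate twice from $x_0$, and use the monotonicity in $T$. For $T>T_0$ we obtain
\begin{equation}\label{quad}
\eta_T(x)-1>\tfrac34(x-x_0)^2\Bigl(1-\frac{2x_0+x}3\Bigr)\ge(1-x)(x-x_0)^2\times
\begin{cases}3/4,&x\ge x_0,\\ 1/2,&x<x_0.\end{cases}
\end{equation}

\subsection*{Proof of Lemma \ref{two}}
The function $\Gamma$ is even in $y$, so let $y\ge0$. Let $m$ and $x\in(0,r]$ be as in Section 1.2, and put
\[
d=Ty-(1-x)m=m(1-x)(\eta_T(x)-1)\ge0 .
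\]
We expand $\Gamma$ around $R=x$. Since $T\cosh^2y+x=1/x$, the bracket in (\ref{Gamma}) vanishes there. Using (\ref{chix}),
\[
\Gamma(y,x)=d^2+2md,\qquad\partial_R\Gamma(y,x)=2md+p(x),
\]
where
\[
p(x)=2+T\,\frac{1-x}{1+x}-\kappa\,\frac{1+x^2}{(1+cx)^2}.
\]
The value of $\kappa$ is such that $p(r)=0$ for every $c$. The bracket in (\ref{Gamma}) is convex in $R$ on $[-c,\infty)$. Hence
\begin{equation}
\Gamma(y,R)\ge d^2+2md+(2md+p)(R-x)+(R-x)^2\ge md(2-p)-\tfrac14p^2 .
\end{equation}
For $y=0$ the first inequality reads $\Gamma\ge(R-r)^2$, and $\Gamma(0,r)=0$. It remains to choose $c$ so that
\begin{equation}\label{goal}
p^2<4md(2-p)\qquad\mbox{for }0<x<r .
\end{equation}

We use two elementary facts. First, $m^2=(1-x/r)(1+rx)/(1-x^2)$ and $(1-x/r)(1+x)\le(1+rx)(1-x)$. Together these give
\begin{equation}\label{mbound}
1-x/r\le m(1-x).
\end{equation}
Second, the relation $T=1/r-r$ gives
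\begin{equation}\label{cone}
p(x)=-\frac{2(r-x)^2}{r(1+x)^2}\qquad\mbox{when }c=1 .
\end{equation}

{\em The case $T>3/2$.} Here $r<1/2$. The ratio $p(x)/(1-x/r)$ is continuous in $(x,c)\in[0,r]\times[0,1]$. By (\ref{cone}), its modulus is at most $2r<1$ when $c=1$. For $c<1$ close enough to $1$ we therefore have $|p|\le m$, by (\ref{mbound}). Since $d\ge(T-1)m>m/2$, Eq.\ (\ref{goal}) follows.

{\em The case $T_0<T\le3/2$.} Here $r\ge1/2>x_0$. For $c=0$ the function $p$ is strictly decreasing, so $p(x_0)>0$. For $c=1$ we have $p(x_0)<0$. Choose $c\in(0,1)$ with $p(x_0)=0$. The cubic polynomial $(1+x)(1+cx)^2p(x)$ then factors:
\[
(1+x)(1+cx)^2p(x)=(x-x_0)(r-x)(a_0+a_1x).
\]
Comparing the leading coefficients, and then the values at $x=-1$, we get
\[
ra_1=1+c^2+2rc(1-c)\in[1,2],\qquad r(a_1-a_0)=\frac{2(1-r)(1-c)^2}{1+x_0}\in[0,1].
\]
Thus $0\le a_0\le a_1\le2/r$. On $(0,r)$ the function $p$ has the sign of $x-x_0$, and by (\ref{mbound})
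\[
|p|\le2|x-x_0|(1-x/r)\le2m(1-x)|x-x_0| .
\]
So (\ref{goal}) holds as soon as
\[
(2-p)(\eta_T(x)-1)>(1-x)(x-x_0)^2 .
\]
For $x<x_0$ we have $2-p\ge2$. For $x\ge x_0$ we have $p\le2x(1-x)\le\frac12$, and hence $2-p\ge\frac32$. In both ranges the inequality follows from (\ref{quad}). This proves the lemma.

\end{document}
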